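# How Many Synapses Does a Metastable Memory Need? Optimal Wiring and Rhythm in Networks of Spiking Neurons with Facilitation

Claude

*Autonomous unpublished manuscript*

## Abstract

André and Pouzat model working memory by the long-lived activity of an all-to-all network of stochastic neurons with a threshold $\theta$ and facilitating synapses. We place their neurons on an arbitrary directed graph with in- and out-degrees at most $d$. We ask how large $d/\theta$ must be, for large $\theta$, if suitably initiated activity is to last a time exponential in the number of neurons. Let $\eta$ be the ratio of the rate of facilitation loss to the spiking rate. We prove that the optimal ratio over all wirings is $(e+o(1))\eta^2$ as $\eta\to\infty$, and $1+(2+o(1))\eta\log(1/\eta)$ as $\eta\to0$. The first value agrees with the mean-field equation of André and Pouzat. The second does not: that equation predicts $1+2\sqrt\eta+O(\eta)$, and we show that the all-to-all network needs at least $1+\sqrt\eta$. For small $\eta$ the optimum is attained asymptotically by a ring of four layers firing in volleys. In that regime we also show that every nearly optimal network is rhythmic: almost all inputs arrive halfway between two spikes of their target, and these two spikes are about $2\log(1/\eta)$ mean spiking latencies apart.

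## 1 Introduction

### 1.1 The neurobiological question

Some prefrontal neurons keep firing while an animal holds a cue in mind [12], and the prefrontal cortex contains strongly interconnected excitatory cells whose synapses facilitate [19]. The form taken by the delay activity is debated. It may be a steady discharge [6], or a succession of bursts [16], with facilitation bridging the gaps between them [17].

André and Pouzat [3] proposed a minimal stochastic model of such a circuit. A neuron must collect $\theta$ inputs before it can spike. Its spike is transmitted only if the facilitation left by its previous spike has not yet been lost. In their network every neuron is connected to every other, and the activity they observe is steady.

Their neurons make sense on any graph, which leads to two questions. What is the smallest number of synapses per neuron with which they can hold a memory? And what does the activity of the most economical networks look like?

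### 1.2 Metastability and wiring

Metastability in the sense of [5] has been proved for several systems of spiking neurons without plasticity, on the line [2] and with mean-field interaction [15]. Mean-field limits with short-term plasticity are studied in [13] for facilitation and in [7] for depression. For the present model, [3] proves that the all-to-all network has a unique quasi-stationary distribution (QSD) on its irreducibility class. It also derives, by a moment closure, an implicit equation whose roots approximate the mean of this QSD. In all these works the wiring is given in advance.

We optimize over the wiring. This requires an extinction argument valid on every graph, for a process that is not monotone. It also requires a survival argument in a range where the implicit equation of [3] has no root.

The network we build for the second purpose is a relative of the synfire chains of Abeles [1, 9]. Such chains have been simulated with unreliable synapses in [14], and cyclic arrangements of populations produce oscillations in Hawkes networks [10]. The use of expanders to keep a small proportion of faulty units under control comes from the theory of noisy circuits [18]. The contribution here is the lower bound over all graphs, a network that matches it, and the proof that near-optimality forces a rhythm.

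### 1.3 Overview

Section 2 defines the model and states the main theorem. Section 3 proves fast extinction on every graph of too small a degree. Sections 4 and 5 construct long-lived networks, asymptotically optimal for large and for small $\eta$ respectively. Section 6 draws the consequence for quasi-stationary distributions and shows that nearly optimal networks are rhythmic.

## 2 Definition of the model

### 2.1 Formal definition

A *network* is a directed graph on $N$ neurons, without loops or multiple edges. It has *degree at most $d$* if all its in-degrees and out-degrees are at most $d$. Neuron $i$ has a membrane potential $U_i\in\{0,\dots,\theta\}$ and a facilitation state $F_i\in\{0,1\}$. It is *active* if $U_i=\theta$ and *facilitated* if $F_i=1$.

We choose the time unit so that the spiking rate $\beta$ of [3] equals $1$, and write $\eta=\lambda/\beta>0$ for the rate of facilitation loss. Each neuron carries two Poisson clocks, all clocks being independent: *rings* at rate $1$ and *marks* at rate $\eta$.

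- A mark sets $F_i=0$.
- A ring is ignored unless $i$ is active. In that case $i$ *spikes*, and $(U_i,F_i)$ becomes $(0,1)$.
- The spike is *efficient* if $i$ was facilitated just before it. Each out-neighbour $j$ then receives an *input*, which replaces $U_j$ by $\min(U_j+1,\theta)$.

The complete graph gives the model of [3]. The *extinction time* $\tau$ is the first time at which no neuron is both active and facilitated. After $\tau$ no input is ever delivered, and each neuron spikes at most once. The state space is finite and extinction is possible from every state, so $\mathbb E\tau<\infty$.

### 2.2 The mean-field prediction

The implicit equation of [3, Section 7], for the mean number $\mu$ of active facilitated neurons, reads
$$\mu=\frac N{1+\eta}\Big(\frac{\mu}{\eta+\mu}\Big)^\theta-\theta .$$
Put $N=g\theta$ and $\mu=\theta/T$, and let $\theta\to\infty$. The limiting equation has a root if and only if $g$ is at least
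$$g_{\rm mf}(\eta)=\min_{T>0}\,(1+\eta)(1+1/T)\,e^{\eta T}.$$
This is $1+2\sqrt\eta+O(\eta)$ as $\eta\to0$, and $(e+o(1))\eta^2$ as $\eta\to\infty$.

### 2.3 The optimal number of synapses

Call a network *$c$-long-lived* if, for some initial law,
$$\mathbb P(\tau>t)\ge\exp\big(-(t+1)e^{-cN}\big)\qquad\text{for all }t\ge0 .$$
Let $g^*(\eta)$ be the infimum of the numbers $g$ with the following property: for some $c>0$ and every large enough $\theta$, there are arbitrarily large $c$-long-lived networks of degree at most $g\theta$.

**Theorem 2.1.** *We have*
$$g^*(\eta)=1+(2+o(1))\,\eta\log(1/\eta)\quad\text{as }\eta\to0,\qquad g^*(\eta)=(e+o(1))\,\eta^2\quad\text{as }\eta\to\infty .$$

The lower bounds follow from Theorem 3.1, and the upper bounds from Theorems 4.2 and 5.1.

## 3 Counting the inputs

An input is lost if it reaches a neuron that is already active. It is also lost if the spike it helps to produce is inefficient. Avoiding the first loss takes time, and time causes the second. This section turns that conflict into a bound. Put
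$$s=\eta+\frac\eta{1+\eta},\qquad g_0(\eta)=\max\big\{s^{-s/(1-s)},\ e\eta(1+\eta)\big\},$$
where the first entry is read as $e$ when $s=1$. Then $g_0>1$, and $g_0(\eta)=1+2\eta\log(1/\eta)+O(\eta)$ as $\eta\to0$.

**Theorem 3.1.** *Let $\eta>0$ and $g<g_0(\eta)$. There are $c,k>0$ such that, for every $\theta\ge k$, every network of degree at most $g\theta$ and every initial law,*
$$\mathbb P(\tau>t)\le 2N\theta^k e^{-ct}\qquad\text{for all }t\ge0.$$
*For complete graphs the same conclusion holds whenever $g\le1+\sqrt\eta$.*

### 3.1 Persistent sequences

We may assume $g\ge1$. Write $d=g\theta$. Let $I_i(t)$ be the indicator that $i$ is active at time $t$, and $I_i^*(t)$ the indicator that it is active and facilitated.

An event occurring at time $t$ receives the weight $W(t)=e^{c\min(t,t_0)}$, where $0\le c\le\min(\eta,1)/2$ and $t_0<\infty$. The expected total weights of the efficient spikes and of all spikes are
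$$S=\mathbb E\int_0^\infty W\sum_iI_i^*\,dt,\qquad \bar S=\mathbb E\int_0^\infty W\sum_iI_i\,dt .$$
Both are finite. An efficient spike activates at most $d$ neurons, and an active neuron spikes after an exponential time of mean $1$. Hence $\bar S\le2(N+dS)$.

A *persistent sequence* is a sequence of networks of degree at most $g\theta$, with initial laws and weights, along which $\theta\to\infty$, $c\to0$, and $S/(N\theta^k)\to\infty$ for every $k$.

Suppose a class of networks contains no persistent sequence. Then for some large $k$ we have $S\le N\theta^k$ throughout the class, whenever $\theta\ge k$ and $c=1/k$. Since $\sum_iI_i^*\ge1$ before $\tau$, letting $t_0\to\infty$ gives $\mathbb Ee^{c\tau}\le2N\theta^k$. So it suffices to rule out persistent sequences.

Fix such a sequence. A quantity is *negligible* if it is $o(\theta^{-k}S)$ for every $k$. Examples are $N\theta^k$ and $\theta^ke^{-\varphi\sqrt\theta}\bar S$, for fixed $k$ and $\varphi>0$.

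For a set $J$ of neurons, let $\Omega_J(t,h)$ be the event that some neuron of $J$ is active at some time of $[(t-h)_+,t]$. Such a neuron is still active at $t$, or has spiked in this interval. Therefore, if $J(i)$ denotes the in-neighbourhood of $i$,
$$\sum_i\int_0^\infty W(t)\,\mathbb P\big(\Omega_{J(i)}(t,h)\big)\,dt\le d\,(1+he^h)\,\bar S,\tag{1}$$
and the same holds for out-neighbourhoods.

### 3.2 Activity cannot be switched off quickly

**Lemma 3.2.** *Let $Y(t)$ count either the active neurons of $J$, with $\kappa=1$, or its active facilitated neurons, with $\kappa=1+\eta$. Let $D(t)$ be the number of times in $((t-h)_+,t]$ at which a neuron ceases to be counted. For $h,\delta>0$ there is $\varphi=\varphi(h,\delta,\eta)>0$ such that*
$$\mathbb P\Big(D(t)>(1+\delta)(e^{\kappa h}-1)Y(t)+\sqrt\theta\Big)\le e^{-\varphi\sqrt\theta}\,\mathbb P\big(\Omega_J(t,h)\big).$$

**Proof.** For $v\in[t-h,t]$ put $y(v)=1-(e^\varphi-1)(e^{\kappa(v-t+h)}-1)$. Choose $\varphi$ so small that $y(t)>0$ and $-\log y(t)\le(1+\delta)\varphi(e^{\kappa h}-1)$.

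Let $D_v$ count the departures in $((t-h)_+,v]$, and let $M_v=e^{\varphi D_v}y(v)^{Y(v)}$. Departures occur at rate $\kappa Y$ and multiply $M$ by at most $e^\varphi/y$. Arrivals cannot increase $M$. Since $y'=\kappa(y-e^\varphi)$, the process $M$ is a supermartingale.

At the first time of the interval at which $J$ contains an active neuron we have $M\le1$. Hence $\mathbb E[M_t;\Omega_J(t,h)]\le\mathbb P(\Omega_J(t,h))$. The event in the statement is contained in $\Omega_J(t,h)$ and implies $M_t\ge e^{\varphi\sqrt\theta}$. $\square$

An input is *wasted* if its target is already active. It is *useful* if it is not wasted and its target spikes both before and after it. For a useful input, let $b$ be the time since the previous spike of the target, and $f$ the time until the next one. Every interspike interval contains exactly $\theta$ useful inputs.

Define a measure on $[0,\infty)^2$ and a number by
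$$\nu_\theta=\frac1{dS}\,\mathbb E\sum_{\text{useful}}W(t)\,\delta_{(b,f)},\qquad w_\theta=\frac1{dS}\,\mathbb E\sum_{\text{wasted}}W(t)=\frac1{dS}\,\mathbb E\int_0^\infty W\sum_{j\to i}I_j^*I_i\,dt,$$
where $t$ in the sums is the time of the input. Passing to a subsequence, we may assume that $\nu_\theta\to\nu$ vaguely and $w_\theta\to w$.

Finally, let $R(T)$ be the expected total weight of the spikes that end an interspike interval shorter than $T$. Counting the useful inputs of these intervals gives
$$R(T)\le ge^TS,\qquad dS\,\nu_\theta(b+f<T)\le\theta R(T).\tag{2}$$

**Proposition 3.3.** *The mass of $\nu$ is at most $1-w$. Moreover,*
$$\int e^{-\eta(b+f)}\,d\nu\ge\frac1g,\tag{3}$$
*and for every $h>0$,*
$$\nu(b<h)\le w(e^h-1),\qquad \nu(f<h)\le w(e^{(1+\eta)h}-1).\tag{4}$$

**Proof.** The expected total weight of all inputs is at most $dS$, which gives the first claim.

The marks a neuron receives after a spike have no influence on the time of its next spike. So a spike ending an interval of length $\ell$ is efficient with conditional probability $e^{-\eta\ell}$. Likewise, a first spike at time $t$ is efficient with conditional probability at most $e^{-\eta t}$, so first spikes contribute at most $N$ to $S$. Sharing the weight of each other spike among the $\theta$ useful inputs before it, we get
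$$S\le N+\frac{dS}\theta\int e^{-(\eta-c)(b+f)}\,d\nu_\theta .$$
In the limit this gives (3) with any $\eta'\in(0,\eta)$ in place of $\eta$, and hence (3) itself.

For the first part of (4), apply Lemma 3.2 with $\kappa=1$ to the out-neighbourhood of each neuron $j$, and write $D_j$ for the corresponding count. By (1),
$$dS\,\nu_\theta(b<h)\le\mathbb E\int W\sum_jI_j^*\min(d,D_j)\,dt\le(1+\delta)(e^h-1)\,dS\,w_\theta+\sqrt\theta\,S+\text{negligible}.$$

For the second part, fix $H$ and group the useful inputs with $f<h$ and $b<H$ according to the next spike of their target. Let $Z_i(t)\le I_i(t)$ indicate that $i$ is active and last spiked less than $H+h$ ago. Apply Lemma 3.2 with $\kappa=1+\eta$ to the in-neighbourhood of each $i$. Every input to $i$ is one of the departures counted there, so
$$\begin{aligned}dS\,\nu_\theta(f<h,\,b<H)&\le\mathbb E\int W\sum_iZ_i\min(\theta,D_i)\,dt\\&\le(1+\delta)(e^{(1+\eta)h}-1)\,dS\,w_\theta+\sqrt\theta\,R(H+h)+\text{negligible}.\end{aligned}$$

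Divide both estimates by $dS$ and use (2). The sets involved are open in $[0,\infty)^2$, so the bounds pass to $\nu$. Then let $\delta\to0$ and $H\to\infty$. $\square$

### 3.3 Proof of Theorem 3.1

**A persistent sequence has $g\ge s^{-s/(1-s)}$.** By convexity,
$$e^{-\eta(b+f)}\le\frac\eta s\,e^{-sb}+\frac{\eta}{(1+\eta)s}\,e^{-s(1+\eta)f},$$
and the two coefficients add up to $1$. Let $\xi$ be either $b$ or $(1+\eta)f$. Then $\nu(\xi<h)\le\min\{w(e^h-1),\,1-w\}$.

Take $h_0=\log(1/s)/(1-s)$, or $h_0=1$ if $s=1$. Then $\int_0^{h_0}se^{(1-s)h}\,dh=1$, and so
$$\int e^{-s\xi}\,d\nu\le w\int_0^{h_0}se^{-sh}(e^h-1)\,dh+(1-w)e^{-sh_0}=e^{-sh_0}.$$
Now (3) gives $g\ge e^{sh_0}$, as claimed.

**A persistent sequence has $g\ge e\eta(1+\eta)$.** Call $T\ge0$ *forbidden* if $R(T)$ is negligible. The value $0$ is forbidden. By (2), $\nu(b+f<T)=0$ for every forbidden $T$. We also have
$$R(T')\le\sum_i\int_0^\infty W(t)\,\mathbb P\big(i\text{ receives at least }\theta\text{ inputs in }(t-T',t)\big)\,dt.\tag{5}$$

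We claim that if $T$ is forbidden and $T'<(1+\eta)e^{\eta T}/g$, then $T'$ is forbidden. Choose $H>T+T'$ so large that
$$m:=T'e^{-\eta T}\Big(\frac1{1+\eta}+e^{-(H-T-T')}\Big)<\frac1g .$$
The times $t\le H$ contribute $O(N)$ to (5). Consider the event that one of the inputs in (5) comes from a first spike, or from a spike ending an interval shorter than $T$. It contributes $O(d(N+R(T)))$, which is negligible.

Outside this event, each of the inputs comes from a ring of an in-neighbour, at a time $v\in(t-T',t)$, with two properties:

- that neighbour has no mark in $(v-T,v)$;
- the last point of its two clocks in $(t-H,v-T]$, if there is one, is a ring.

The numbers of such rings of the different in-neighbours are independent and identically distributed. They have mean at most $m$ and are dominated by Poisson variables. By Chernoff's bound their sum reaches $\theta$ with probability at most $e^{-\varphi\theta}$, for some $\varphi>0$.

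This sum is independent of $\Omega_{J(i)}(t,H)$. Indeed, the clocks of $J(i)$ after time $t-H$ influence no potential until a neuron of $J(i)$ is active. The remaining probability in (5) is therefore at most $e^{-\varphi\theta}\,\mathbb P(\Omega_{J(i)}(t,H))$, and (1) proves the claim.

By (3), $\nu\ne0$, so the supremum $T^*$ of the forbidden values is finite. The claim gives $T^*>0$ and
$$gT^*\ge(1+\eta)e^{\eta T^*}\ge e\eta(1+\eta)T^*.$$

**There is no persistent sequence of complete graphs with $g=1+\sqrt\eta$.** Once $\theta$ efficient spikes have occurred, the neurons that emitted the last $\theta$ of them are distinct and not active. From then on, efficient spikes occur at rate at most $N-\theta\le\sqrt\eta\,\theta+1$.

Let $T'<1/\sqrt\eta$. In (5) we may again discard the times $t\le T'$ and the windows containing an efficient first spike. In any remaining window with $\theta$ inputs, at least $\theta$ efficient spikes occurred before time $t-T'$, and some neuron was active at that time. Given these two facts, the probability of $\theta$ efficient spikes in the window is at most $e^{-\varphi\theta}$. The contribution to (5) is thus $O(e^{-\varphi\theta}\theta\bar S)$, and $T'$ is forbidden.

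Hence $\nu(b+f<1/\sqrt\eta)=0$. Now (3) gives $1+\sqrt\eta\ge e^{\sqrt\eta}$, which is false. $\square$

## 4 Solution for $\eta$ large

### 4.1 Two tools

A *$d$-regular pattern* is an $n\times n$ matrix $A$ of zeros and ones whose rows and columns all sum to $d$. We write $j\sim i$ when $A_{ij}=1$. Let $\sigma(A)$ be the Euclidean operator norm of $A/d$ on vectors of mean zero. For every vector $G$ with mean $\bar G$,
$$\frac1n\sum_i\Big(\frac1d\sum_{j\sim i}G_j-\bar G\Big)^2\le\sigma(A)^2\,\frac1n\sum_jG_j^2.\tag{6}$$

The all-ones matrix has $\sigma=0$, and the complete graph has $\sigma=1/d$. By Friedman's theorem [11, 4], for every $d\ge3$ there are arbitrarily large simple $d$-regular graphs whose adjacency matrices have $\sigma\le3/\sqrt d$.

The second tool is the usual induction behind the Lovász local lemma.

**Lemma 4.1.** *Let $(\mathcal G_k)_{k\ge-m}$ be a filtration. Let $\mathcal E_k\in\mathcal G_k$, $k\ge0$, be events with $\mathbb P(\mathcal E_k^c\mid\mathcal G_{k-m})\le\delta\le1/(4m)$. Then $\mathbb P(\mathcal E_0\cap\dots\cap\mathcal E_k)\ge(1-2\delta)^{k+1}$.*

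**Proof.** Call this probability $p_k$, with $p_k=1$ for $k<0$. Suppose $p_j\ge(1-2\delta)p_{j-1}$ for all $j<k$. Then $p_{k-1}-p_k\le\delta p_{k-m}\le\delta(1-2\delta)^{-m}p_{k-1}\le2\delta p_{k-1}$. $\square$

### 4.2 Steady activity

**Theorem 4.2.** *Let $\eta>0$ and $g>e(1+\eta)(2+\eta)$. There are $c,\sigma_0>0$ such that the following holds for all large $\theta$. If $d\ge g\theta$ and $A$ is a $d$-regular pattern with zero diagonal and $\sigma(A)\le\sigma_0$, then the network with edges $j\to i$ for $j\sim i$ is $c$-long-lived.*

**Proof.** Put $T=1/(2+\eta)$ and fix a large $H$. Call a ring at time $v$ *good* if the previous ring $v'$ of the same neuron satisfies $T<v-v'<H$, there is no mark in $(v',v)$, and there is no ring in $(v'-T,v')$. The intensity of good rings is $e^{-T}\int_T^He^{-(1+\eta)\ell}\,d\ell$. It tends to $1/(e(1+\eta))$ as $H\to\infty$.

Cut time into slots of length $T/m$. A neuron has at most one good ring in a slot. Let $\pi$ be the probability that it has one. By the assumption on $g$, we can fix $H$, $m$ and $\delta>0$ such that $(m-1)(\pi-3\delta)g\ge1$. Put $m'=\lceil m(H+T)/T\rceil$.

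A neuron is *starved* in a slot if it receives fewer than $(\pi-3\delta)d$ inputs there. Suppose a neuron was not starved in any of the last $m'$ slots, and has a good ring $v$ in the current one. Each of the intervals $(v'-T,v')$ and $(v-T,v)$ contains $m-1$ whole slots, hence at least $\theta$ inputs, and contains no ring. So the neuron spikes at $v'$ and spikes efficiently at $v$.

During the first $m'$ slots, supply external inputs so that no neuron is starved. Take the state then reached as the initial state, and number the later slots from $0$. Let $\mathcal E_k$ be the event that at least $(\pi-\delta)n$ neurons have a good ring in slot $k$. It depends only on the clocks in $m'+1$ consecutive slots, and fails with probability at most $e^{-2\delta^2n}$.

Suppose $\mathcal E_k$ holds and each of the preceding $m'$ slots has at most $\delta n/m'$ starved neurons. Then at least $(\pi-2\delta)n$ neurons spike efficiently in slot $k$. By (6), at most $\sigma_0^2n/\delta^2$ neurons are starved in that slot, and this is at most $\delta n/m'$ if $\sigma_0$ is small.

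Thus activity continues as long as the events $\mathcal E_k$ hold. Lemma 4.1 completes the proof. $\square$

With Theorem 3.1 this gives $e\eta(1+\eta)\le g^*(\eta)\le e(1+\eta)(2+\eta)$, and so the second half of Theorem 2.1. Theorem 4.2 covers the complete graph. When facilitation is short, no wiring improves on it to leading order.

## 5 Solution for $\eta$ small

### 5.1 A ring of four layers

Put
$$L=\log(1/\eta),\qquad u=\eta\sqrt L,\qquad\alpha=1-2\eta L-u,\qquad\omega=\sqrt\eta\,L^8 .$$
Let $A$ be a $d$-regular pattern of size $n$. The neurons are the pairs $(k,j)$, with a *layer* $k\in\mathbb Z/4\mathbb Z$ and a *label* $j\in\{1,\dots,n\}$. Each layer has two groups.

- In the *trigger* group $T$, where $j\le\omega n$, neuron $(k,j)$ projects to $(k+1,i)$ whenever $j\sim i$.
- In the *bulk* group $B$, where $j>\omega n$, neuron $(k,j)$ projects to $(k+2,i)$ whenever $j\sim i$.

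There are $N=4n$ neurons, and all in- and out-degrees equal $d$.

**Theorem 5.1.** *For every small enough $\eta$ there are $c,d_0>0$ such that this network is $c$-long-lived whenever $d\ge d_0$, $\sigma(A)\le\eta^8$ and $\theta=\lceil\alpha d\rceil$.*

Every large $\theta$ has this form, with $d\le\theta/\alpha$. Hence $g^*(\eta)\le1/\alpha$, which with Theorem 3.1 gives the first half of Theorem 2.1.

The layers fire in turn, each with a period of about $2L$. Half a period after a layer has fired, the bulk of the opposite layer charges it to just below threshold. A quarter of a period later, the trigger group of the preceding layer supplies the rest. The threshold is crossed far in the exponential tail of this second volley, so almost nothing is wasted. A proportion close to $2\eta L$ of the spikes is inefficient, which leaves a surplus $u$.

The difficulty is that some neurons fall out of step in each cycle. They must be brought back before their number is comparable to the surplus.

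We use the further parameters
$$a=2\log L,\qquad K=100L,\qquad\rho=\eta^{3/4},\qquad\zeta=\eta/L,$$
$$\Delta=\log(\omega/u)=\tfrac12L+\tfrac{15}2\log L,\qquad h=2\Delta-3a .$$
Note that $e^{-h}=\eta L^{-9}$.

In this section $o(\cdot)$ and $O(\cdot)$ refer to $\eta\to0$, and $x=y\pm z$ means $|x-y|\le z$. We take $\eta$ small and then $d$ large, so that rounding errors are absorbed. An event holds *with high probability* (w.h.p.) if its conditional probability of failure is at most $e^{-cn}$, for some $c=c(\eta)>0$.

### 5.2 A Lyapunov function

A neuron that is in step has a small potential half a period after its layer has fired. We measure how far it is out of step through its rescaled potential $r\in[0,1]$ at that moment, using
$$V(r)=\log\Big(1+\Big(\frac r{Ku}\Big)^L\Big)+\log\max\Big\{1,\frac{r-\omega}\rho\Big\}.$$
This function is nondecreasing and at most $2L^2$.

We shall see that if such a neuron waits a time $\xi$ between activation and spike, then its rescaled potential one period later is at most $\psi(r,\xi)$. Here $\psi(r,\xi)=1$ for $\xi>h$, while for $\xi\le h$,
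$$\psi(r,\xi)=\begin{cases}r/e+u&\text{if }r\le\rho\text{ and }\xi\ge1,\\ r/e+u&\text{if }\rho<r\le\omega+2\rho\text{ and }\xi\ge a+1,\\ \omega+(r-\omega)/e+u&\text{if }r>\omega+2\rho\text{ and }\xi\ge a+1,\\ r+2u&\text{otherwise.}\end{cases}$$

**Lemma 5.2.** *If $\xi$ is exponential with mean $1$ and $0\le r\le\theta/d$, then*
$$\mathbb EV(\psi(r,\xi))\le\Big(1-\frac1{10L^4}\Big)V(r)+3\eta L^{-7}.$$

**Proof.** The event $\xi>h$ contributes at most $2L^2e^{-h}=2\eta L^{-7}$. At this cost we may use the displayed formula for $\psi$ for all $\xi$.

*Case $r\le Ku/10$.* Here $\psi\le Ku/9$, so $V(\psi)\le9^{-L}\le\eta^2$.

*Case $Ku/10<r\le\rho$.* Only the first term of $V$ is present. The ratio $(\psi/r)^L$ is at most $(1+20/K)^L\le e^{1/5}$ when $\xi<1$, and at most $2^{-L}$ otherwise. Its mean is therefore at most $4/5$. With $z=(r/Ku)^L$, Jensen's inequality gives
$$\mathbb EV(\psi)\le\log(1+4z/5)\le V(r)-\frac z{5(1+z)}.$$
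Finally, $z/(1+z)=1-e^{-V(r)}\ge V(r)/(3L^2)$.

*Case $r>\rho$.* On $[\rho,1]$ the slope of $V$ is at most $(L+1)/\rho$, so always $V(\psi)\le V(r)+\eta^{1/5}$. With probability $1/(eL^2)$ we have $\xi\ge a+1$. Then $\psi\le r/2$ if $r\le\omega+2\rho$, and $\psi-\omega\le(r-\omega)/2$ otherwise. In both cases one term of $V$ drops by at least $\log2$ and the other does not increase. Hence $\mathbb EV(\psi)\le V(r)-1/(5L^2)$, which suffices because $V\le2L^2$. $\square$

### 5.3 A supervised process

Each layer behaves well because the others do. To avoid a circular argument, we introduce a process in which a supervisor enforces good behaviour. We then show that the supervisor never has to act.

We use stopping times $t_{-2}=0$, $t_{-1}=\Delta$, $t_0=2\Delta$, $t_1,t_2,\dots$, defined below, with $t_{k+1}-t_k=\Delta\pm a$. For $k\ge0$, *cycle $k$* is the evolution of layer $k\bmod4$ during $(t_{k-2},t_{k+2}]$. Its length is at most $3L$. A layer is frozen until its first cycle begins.

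Cycle $k$ is *ready* if, at time $t_{k-2}$, both groups of its layer satisfy two conditions:

- the average of $V(U_i/d)$ over the group is at most $\zeta$;
- the proportion of unfacilitated neurons in the group is $\eta L\pm u/100$.

At the start of cycles $0,\dots,5$, the supervisor puts the layer in a ready state by hand.

At the start of any cycle $k$, the neurons of the layer with $U_i\le Kud$ are declared *scheduled*, and the others *free*. The schedule is to become active exactly once in the cycle, at a time in $(t_k,t_k+a]$.

The first $\lfloor\eta^2n\rfloor$ scheduled neurons that are about to break the schedule are allowed to do so, and become free. Ties are broken by label. For any further ones the supervisor *intervenes*, by holding the potential at $\theta-1$ or by raising it to $\theta$ at time $t_k+a$. Otherwise the rules of Section 2 apply.

For a group $\Gamma\in\{B,T\}$ of layer $k$, let $nX_k^\Gamma$ be the number of its neurons that are scheduled, active and facilitated at time $t_k+a$. Put
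$$x_k^\Gamma(t)=X_k^\Gamma\, e^{-(1+\eta)(t-t_k-a)}.$$
We define $t_{k+1}$ as the solution of $x_k^T(t)=3Ku$, projected onto $[t_k+\Delta-a,\,t_k+\Delta+a]$. If $X_k^T=0$ we take the left endpoint. Thus $t_{k+1}$ is known at time $t_k+a$, and the construction is adapted to the clocks.

We need three more notations for cycle $k$.

- $nD_k^\Gamma(t)$ is the number of efficient spikes of $\Gamma$ in $(t_{k-2},t]$.
- $N_j$ is the number of rings, during the cycle, of the unique neuron of label $j$ that projects to layer $k$.
- For a neuron $i$ of layer $k$, $r_i=U_i(t_{k-2})/d$. The time $s_i$ is the first time from $t_{k-2}$ on at which $i$ is active, or $t_k+a$ if that is earlier. The delay from $s_i$ to the next ring of $i$ is $\xi_i$.

### 5.4 One volley

**Lemma 5.3.** *Condition on the past up to $t_{k-2}$, and suppose that cycle $k$ is ready. Then w.h.p. the following hold for both groups $\Gamma$, with $\gamma=|\Gamma|/n$.*

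*(a) $D_k^\Gamma(t_k)=o(u)$.*

*(b) $\gamma/(2L^2)\le X_k^\Gamma\le\gamma$.*

*(c) $D_k^\Gamma(t)=\gamma(1-2\eta L)-x_k^\Gamma(t)\pm u/50$ for all $t\in[t_k+a,t_{k+2}]$.*

*(d) At the end of the cycle, the proportion of unfacilitated neurons in $\Gamma$ is $\eta L+o(u)$.*

*(e) $\frac1n\sum_j(N_j-1/\eta)_+\le\eta^7$.*

*(f) The average of $V(\psi(r_i,\xi_i))$ over $\Gamma$ is at most $(1-1/(20L^4))\zeta$.*

**Proof.** We use Hoeffding's inequality, with tolerance $\eta^2$, for proportions of independent events in $\Gamma$. Each time we condition on the past up to $t_{k-2}$, $t_k$ or $t_k+a$. Note that $|\Gamma|\ge\sqrt\eta\,n$.

Since $V(Ku)\ge\log2$, at most $\zeta|\Gamma|/\log2+\eta^2n\le2\zeta|\Gamma|$ neurons of $\Gamma$ are ever free in the cycle. Free neurons thus spike at total rate at most $2\zeta|\Gamma|$. W.h.p. they emit at most $12\eta|\Gamma|$ spikes, which proves (a).

A neuron spikes at most once while it is scheduled. So the neurons that are ever free affect all counts below by $o(u)|\Gamma|$. Call the others *regular*. A regular neuron spikes at most once in the cycle, after $t_k$, and no later than its first ring after $t_k+a$.

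Let $P$ be the set of neurons of $\Gamma$ that are facilitated at $t_k$. A regular neuron is in $P$ exactly when it was facilitated at $t_{k-2}$ and has had no mark since. The elapsed time lies between $2\Delta-2a$ and $2\Delta+2a$, and both bounds are $L+O(\log L)$. So w.h.p.
$$|P|/|\Gamma|=1-2\eta L\pm(u/100+o(u)).$$
The regular neurons of $P$ with no ring and no mark in $(t_k,t_k+a]$ are counted by $X_k^\Gamma$. Since $e^{-(1+\eta)a}=(1-o(1))L^{-2}$, this gives (b).

A neuron has a mark between $t_k$ and its first ring after $t_k+a$ with probability at most $\eta(a+1)=o(u)$. Discard these neurons too. Among those left, the neurons outside $P$ emit no efficient spike. At any time $t\in[t_k+a,t_{k+2}]$, each of those in $P$ is in exactly one of two situations:

- it has emitted one efficient spike;
- it is counted by $X_k^\Gamma$ and has had no ring and no mark since $t_k+a$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p. the number of neurons in the second situation is $n(x_k^\Gamma(t)+o(u))$, uniformly in $t$. This gives (c).

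A regular neuron ends the cycle unfacilitated if it has a mark between its first ring after $t_k+a$ and the time $t_k+a+h$. It ends the cycle facilitated if it has a ring in $(t_k+a,t_k+a+h]$ and no mark in $(t_k,t_k+2\Delta+2a]$. These events have probabilities $\eta L+O(\eta\log L)$ and $1-\eta L+O(\eta\log L)$. This gives (d).

The $N_j$ are bounded by independent Poisson variables of mean $3L$, so (e) follows from Chernoff's bound.

Finally, the $s_i$ are stopping times, and different clocks have no common point. So for any $\lambda_i\ge0$,
$$\prod_i(1+\lambda_i)^{\mathbf 1\{s_i+\xi_i\le t\}}\exp\big(-\lambda_i\min\{\xi_i,(t-s_i)_+\}\big)$$
is a bounded martingale. Letting $t\to\infty$ shows that, given the past up to $t_{k-2}$, the $\xi_i$ are independent exponential variables of mean $1$. Now (f) follows from Lemma 5.2 and Hoeffding's inequality, since $\eta L^{-7}=o(\zeta/L^4)$. $\square$

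When (b) holds, the solution of $x_k^T(t)=3Ku$ lies between $t_k+\Delta-\log(8K)$ and $t_k+\Delta+a$. The projection in the definition of $t_{k+1}$ then has no effect. Thus
$$x_k^T(t_{k+1})=3Ku,\qquad x_k^\Gamma(t_{k+2})\le e^{-h}=o(u).\tag{7}$$

Let $\mathcal E_k$ be the event that either cycle $k$ is not ready, or (a)–(f) hold. It is determined by time $t_{k+2}$, because $s_i+h\le t_{k+2}$.

### 5.5 Closing the loop

The next step is deterministic.

**Lemma 5.4.** *Let $k\ge2$. Suppose that cycles $0,\dots,k+3$ are ready and that $\mathcal E_0,\dots,\mathcal E_{k+3}$ hold. Then the supervisor does not intervene in cycle $k$, and cycle $k+4$ is ready.*

**Proof.** *The mean input.* Let $G_j(t)$ be the number of efficient spikes in $(t_{k-2},t]$ of the neuron of label $j$ that projects to layer $k$. Put
$$C(t)=\frac1n\sum_jG_j(t)=C^B(t)+C^T(t),\qquad C_i(t)=\frac1d\sum_{j\sim i}G_j(t),$$
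where $C^B$ and $C^T$ collect the bulk and trigger labels. Thus $dC_i(t)$ is the number of inputs received by $(k,i)$ since the start of the cycle.

Write $x_B=x_{k-2}^B$ and $x_T=x_{k-1}^T$. We use (c) for cycles $k-2$ and $k-1$, (a) for cycles $k-2$, $k-1$, $k+2$ and $k+3$, and (7). They give $C^T(t_{k-1})=o(u)$ and
$$\begin{aligned}C^B(t)&=(1-\omega)(1-2\eta L)-x_B(t)\pm u/40&&\text{for }t_{k-2}+a\le t\le t_{k+2},\\ C^T(t)&=\omega(1-2\eta L)-x_T(t)\pm u/40&&\text{for }t_{k-1}+a\le t\le t_{k+2}.\end{aligned}\tag{8}$$

*Almost every neuron receives the mean input.* Call $i$ *exceptional* if $|C_i(t)-C(t)|>3\eta^2$ at some time of the cycle.

For fixed $t$, split $G_j$ into $\min(G_j,1/\eta)$ and the excess. Apply (6) to the first part and (e) to the second. This gives
$$\frac1n\sum_i|C_i(t)-C(t)|\le\sigma(A)/\eta+2\eta^7\le3\eta^7 .$$
Choose at most $2\eta^{-2}$ times, including both ends of the cycle, such that $C$ increases by at most $2\eta^2$ from each to the next. By monotonicity, an exceptional neuron has $|C_i-C|>\eta^2$ at one of these times. Hence there are at most $6\eta^3n$ exceptional neurons.

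Fix a neuron $i$ that is not exceptional, and put
$$y(t)=\theta/d+1.1u-C_i(t).$$
This function is nonincreasing. From (8), $\theta/d=1-2\eta L-u+o(u)$ and $\omega\eta L=o(u)$, we obtain
$$0\le y(t)-x_B(t)-x_T(t)\le u/5\qquad\text{for }t_{k-1}+a\le t\le t_{k+2},\tag{9}$$
$$y(t_{k-1})\ge\omega+x_B(t_{k-1}).\tag{10}$$
Moreover, for $t\le t_{k+2}-1$,
$$y(t+1)\le y(t)/e+u/5\qquad\text{if }t\ge t_{k-1}+a,\tag{11}$$
$$y(t+1)-\omega\le(y(t)-\omega)/e+u/5\qquad\text{if }t\ge t_{k-2}+a.\tag{12}$$
Inequality (11) is immediate from (9). For (12), use that $C^T$ is nonnegative and nondecreasing. The first line of (8) then gives $y(t)-\omega\le x_B(t)+0.13u$ and $y(t)-y(t+1)\ge(1-1/e)x_B(t)-0.06u$, and these two bounds combine to (12).

*No intervention.* By (7) and (9),
$$y(t_k)\ge3Ku,\qquad y(t_k+a)\le3Ku/L^2+u/5+o(u)<u,\qquad y(t_{k+2})\ge0 .$$
So neuron $i$ receives fewer than $\theta-Kud$ inputs by $t_k$, at least $\theta$ by $t_k+a$, and at most $\theta+1.1ud$ in the whole cycle. If it is scheduled, it keeps the schedule unaided. Only exceptional neurons can break the schedule, and there are fewer than $\lfloor\eta^2n\rfloor$ of them. So the supervisor does not intervene.

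*The next potential.* Neuron $i$, whether scheduled or free, becomes active by $t_k+a$. So $s_i$ is its activation time, and $y(s_i)=r_i+1.1u$. Put $r_i'=U_i(t_{k+2})/d$. We claim that $r_i'\le\psi(r_i,\xi_i)$.

This is trivial if $\xi_i>h$. Otherwise $i$ spikes at $s_i+\xi_i\le t_{k+2}$, and
$$r_i'\le y(s_i+\xi_i)-y(t_{k+2})\le y(s_i+\xi_i)\le r_i+2u .$$
The three remaining cases in the definition of $\psi$ follow.

- Let $r_i\le\rho$. By (9) and (b), $y(t_{k-1}+a)\ge\omega/(3L^2)>2\rho$, so $s_i>t_{k-1}+a$. If $\xi_i\ge1$, apply (11) at $t=s_i$.
- Let $\rho<r_i\le\omega+2\rho$. By (b), $x_B(t_{k-1})\ge\sqrt\eta\,L^{-10}>3\rho$, so (10) gives $s_i>t_{k-1}$. If $\xi_i\ge a+1$, apply (11) at $t=s_i+a$.
- Let $r_i>\omega+2\rho$. If $\xi_i\ge a+1$, apply (12) at $t=s_i+a$.

*Readiness.* In either group, the exceptional neurons add at most $12L^2\eta^{5/2}=o(\zeta/L^4)$ to the average of $V(r_i')$. By (f), this average is at most $\zeta$. The condition on facilitation follows from (d). So cycle $k+4$ is ready. $\square$

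**Proof of Theorem 5.1.** Start the true process from the state of the supervised process at time $t_3$, when cycle $5$ has just been prepared. Drive both with the same clocks. Cycles $0$ and $1$ have ended by then.

Suppose that $\mathcal E_0,\dots,\mathcal E_m$ hold, with $m\ge8$. By Lemma 5.4 and induction, cycles $0,\dots,m+1$ are ready and there is no intervention in cycles $2,\dots,m-3$. The two processes therefore agree up to time $t_{m-4}$. By (b), there is an active facilitated neuron at time $t_{m-5}+a$. Hence $\tau>m-8$.

Apply Lemma 4.1 with $\mathcal G_k$ the past up to $t_{k+2}$ and with lag $4$. By Lemma 5.3,
$$\mathbb P(\tau>t)\ge(1-2e^{-cn})^{t+10}\qquad\text{for all }t\ge0 .$$
Since $N=4n$, the theorem follows after decreasing $c$. $\square$

## 6 Quasi-stationarity and rhythm

### 6.1 A QSD that the mean-field equation misses

Consider a $c$-long-lived network, and restrict its generator to the states containing an active facilitated neuron. By the Perron–Frobenius theorem, the largest real part of an eigenvalue of this matrix is itself an eigenvalue $-\gamma$, with a nonnegative left eigenvector. As in [8, 3], the normalized eigenvector is a QSD, and under it $\tau$ is exactly exponential with rate $\gamma$.

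Every initial law satisfies $\limsup_{t\to\infty} t^{-1}\log\mathbb P(\tau>t)\le-\gamma$. Hence $\gamma\le e^{-cN}$.

The ring of Theorem 5.1 thus has a QSD with a memoryless lifetime of mean at least $e^{cN}$. Its ratio $d/\theta$ is below $g_{\rm mf}(\eta)$, and at the same ratio the complete graph dies in time $O(\log N)$ from every initial state.

### 6.2 Nearly optimal networks are rhythmic

The ring was built so that inputs arrive half a period after the spikes of their targets, with a period of about $2L$, where $L=\log(1/\eta)$. Both features are forced.

**Theorem 6.1.** *For every $\delta>0$ there is $\varepsilon>0$ such that, for each $\eta<\varepsilon$, the following holds for some $k$. Let $\theta\ge k$, and take a network of degree at most $(1+(2+\varepsilon)\eta L)\theta$ and an initial law with $\mathbb E\tau\ge N\theta^k$. Then the expected number of useful inputs with*
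$$|b-L|<\delta L\quad\text{and}\quad|f-L|<\delta L$$
*is at least $1-\delta$ times the expected number of all inputs.*

**Proof.** Let $Q$ be the open set of pairs $(b,f)$ in the statement. Take $W=1$, so that $S\ge\mathbb E\tau$. If no $k$ works for given $\varepsilon$ and $\eta$, we obtain a persistent sequence with $g=1+(2+\varepsilon)\eta L$ and $\nu(Q)\le1-\delta$. Suppose this happens along a sequence $\varepsilon\to0$, with $\eta<\varepsilon$.

Make each $\nu$ a probability measure by placing its missing mass at $(\infty,\infty)$. Proposition 3.3 gives $w\le1-1/g\le3\eta L$. By (4), for every fixed $\delta'\in(0,1)$,
$$\nu\big(\min(b,f)<(1-\delta')L\big)\le6L\,\eta^{\delta'-\eta}\longrightarrow0 .$$
On the other hand, (3) gives $\int(1-e^{-\eta(b+f)})\,d\nu\le(2+\varepsilon)\eta L$. Therefore
$$\int\min\Big\{\frac{b+f}L,\,3\Big\}\,d\nu\le2+o(1).$$
Together these estimates force $b/L\to1$ and $f/L\to1$ in probability. This contradicts $\nu(Q)\le1-\delta$. $\square$

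## 7 Conclusion

For the neurons of André and Pouzat with a large threshold, the most economical way to hold a memory depends on how long facilitation lasts. When it is short, their all-to-all network is optimal to leading order, and their implicit equation gives the right answer to that order.

When it is long, a rhythm does better. Suppose each neuron has $(1+\varepsilon)\theta$ synapses, with $\varepsilon$ small. The all-to-all network needs facilitation to last at least $\varepsilon^{-2}$ mean spiking latencies. The ring needs only $(2+o(1))\varepsilon^{-1}\log(1/\varepsilon)$. No wiring improves on this to leading order, and every wiring that comes close has the timing described in Theorem 6.1.

Three things are not settled here. The construction of Section 5 needs $\eta$ to be extremely small, and we have only bounds on $g^*(\eta)$ at intermediate values. We prove that a long-lived QSD exists, but not that it is unique or that the process relaxes to it quickly. Finally, the ring uses one-way connections, and we do not know whether a network with only reciprocal connections can beat the mean-field equation.
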